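# Recovery of Block-Sparse Representations Beyond the Coherence Threshold: The Optimal Time Exponent under Randomized ETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coherence guarantees for recovering $K$ blocks of length $d$ by block orthogonal matching pursuit require $\kappa=Kd\mu_{\rm B}$ to be below about $1/2$, where $\mu_{\rm B}$ is the block-coherence. We study the cost of recovery for larger $\kappa$. For any rational $m\times n$ dictionary with orthonormal blocks, we give a deterministic algorithm whose output list contains every pattern for which the residual correlations are at most a fixed fraction $\theta<1$ of the weakest block norm. Up to a polynomial in the input length, it runs in time $2^{O((1+d\kappa^2)\log^3(m+n))}$, with no assumption on conditioning or dynamic range. If $\kappa\le1$, time $2^{O(\log^3(m+n))}$ suffices for every block length. Now let $d$ and $\kappa>1$ scale as powers of $K$, not both constant, with dimensions polynomial in $K$. Under the randomized exponential time hypothesis (ETH), we show that the exponent $\min\{d\kappa^2,K\}$ is then optimal up to logarithmic factors, even for noiseless data with a unique sparse representation.

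## I. Introduction

Finding the few dictionary elements that explain an observation is a basic task in regression, signal decomposition and compressed sensing. It is NP-hard in general [1], but greedy and convex methods solve it when the sparsity $K$ and the coherence $\mu$ satisfy $(2K-1)\mu<1$ [2], [3]. For coefficients that occur in blocks of length $d$, Eldar, Kuppinger and Bölcskei [4] introduced the block-coherence $\mu_{\rm B}$. They showed that block orthogonal matching pursuit (BOMP) succeeds on orthonormal blocks when $(2K-1)d\mu_{\rm B}<1$. Ben-Haim and Eldar [5] and Fang and Li [6] extended this guarantee to noisy observations. The analysis in [6] measures the noise by the ratio of the largest residual correlation to the smallest nonzero block norm, and we adopt that measure.

Much less is known past these thresholds. Higher sparsity levels can be reached for random signals [7]. For arbitrary signals, Dragotti and Lu [8] list the representations in spikes and sines for $K<\sqrt2/\mu$. Abo Khamis *et al.* [9] bound the number of representations in families with limited overlap, and leave algorithms open. Çivril [10] asked how much coherence makes sparse approximation intractable. He proved hardness for every constant coherence and, under the unique games conjecture, for $\mu=K^{-1+\delta}$. These results do not determine how the cost grows between $K\approx1/\mu$ and $K\approx1/\mu^2$. For an optimally incoherent redundant dictionary with $m$ rows, this is the whole range from $\sqrt m$ to $m$.

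This paper determines that growth, up to logarithmic factors in the exponent and subject to a standard hypothesis. Let $\kappa=Kd\mu_{\rm B}$, let the blocks be orthonormal, and let the noise ratio be bounded by a constant below one.

- A variant of BOMP produces a list containing all patterns in time $2^{\tilde O(1+d\kappa^2)}$, where $\tilde O$ hides logarithms of the dimensions. For $d=1$ and $\mu=O(m^{-1/2})$, this is $2^{\tilde O(1+K^2/m)}$ for every dictionary and every signal.
- For $\kappa\le1$, the time is quasi-polynomial however long the blocks are.
- For $\kappa>1$ and polynomial scalings of the parameters, randomized ETH implies that no algorithm improves the exponent $\min\{d\kappa^2,K\}$ by more than a logarithmic factor.

## II. Problem Formulation

We observe $y=Ax+w$. The matrix $A=[A_1\ \cdots\ A_L]\in\mathbb R^{m\times n}$ has unit-norm columns and blocks $A_l\in\mathbb R^{m\times d}$, the vector $x$ has at most $K\le L$ nonzero blocks, and $w$ is arbitrary. We put $N=m+n$ and do not require $m<n$.

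The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, $\|\cdot\|_F$ the Frobenius norm, and $\|x\|_{2,1}=\sum_l\|x_l\|$. Subscripts refer to blocks, and $P_T$ is the orthogonal projection onto the range of $A_T$.

Let $E=A^TA-I$, with blocks $E_{ij}$ and block rows $E_i$. The coherence $\mu$ is the largest absolute entry of $E$. The sub-coherence $\nu$ is the largest absolute entry of its diagonal blocks. We also use

$$\mu_{\rm B}=\frac1d\max_{i\ne j}\|E_{ij}\|,\qquad \mu_{\rm F}=\max_{i,j}\|E_{ij}\|_F,\qquad \kappa=Kd\mu_{\rm B},\qquad \Delta=1+\lfloor K^2\mu_{\rm F}^2\rfloor .$$

These quantities satisfy $\mu_{\rm F}\le d\mu$ and $\mu_{\rm F}\le\max\{d^{3/2}\mu_{\rm B},d\nu\}$. For orthonormal blocks, $\nu=0$ and $\Delta\le1+d\kappa^2$.

Let $S$ be a set of at most $K$ blocks, and let $\tilde x$ be any least squares solution that vanishes outside $S$. Following [6], we write

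$$y=A\tilde x+\tilde w,\qquad A_S^T\tilde w=0,\qquad \omega=\max_l\|A_l^T\tilde w\|,\qquad x_{\rm b,min}=\min_{l\in S}\|\tilde x_l\|. \tag{1}$$

Fix $\theta\in[0,1)$ and put $\epsilon=1-\theta$. We call $S$ a *$\theta$-pattern* of $y$ if $x_{\rm b,min}>0$ and $\omega\le\theta x_{\rm b,min}$ for some such $\tilde x$. The $0$-patterns are the supports of exact representations. Beyond the coherence threshold there can be many patterns, so we ask for a list.

**Definition 1.** A list of index sets is *$\theta$-complete* if, for every $S$ and $\tilde x$ as in (1) and every $\tau_0>0$ with $\omega\le\theta\tau_0$, it contains a set $T$ with

$$\{l:\|\tilde x_l\|\ge\tau_0\}\subseteq T\subseteq S. \tag{2}$$

Taking $\tau_0=x_{\rm b,min}$ shows that such a list contains every $\theta$-pattern. When the noise is stronger, some member still contains all the blocks that stand above it, and no false block.

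Running times refer to bit operations on rational $A$, $y$ and $\theta$. The symbol $\mathrm{poly}$ denotes a fixed polynomial in the input length.

Our algorithm is a version of BOMP that reads a short *advice string*. The list is obtained by trying all such strings. The algorithm keeps a set $T$ of accepted blocks and a set $Z$ of rejected blocks, and $F$ denotes the set of all other blocks. Let $\alpha$ be the integer power of four in $[4\Delta/K,16\Delta/K)$. Given $T$ and $Z$, define

$$r=(I-P_T)y,\qquad B=P_TA,\qquad H=(\alpha I+B_ZB_Z^T)^{-1},$$

$$\Phi=\begin{bmatrix}B_Z^T\\ \sqrt\alpha\,I\end{bmatrix}HB,\qquad \Psi=\begin{bmatrix}E_Z\\0\end{bmatrix}+\alpha\Phi,\qquad c_i=A_i^Tr-B_i^THB_ZA_Z^Tr. \tag{3}$$

Here $E_Z$ consists of the block rows of $E$ indexed by $Z$. We write $B_i$, $\Phi_i$ and $\Psi_i$ for column blocks. The advice marks certain iterations and supplies data for them.

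*Advised BOMP Algorithm:*

1. Initialize $T=Z=\varnothing$.
2. Record $T$ if $|T|\le K$. Stop if $|T|\ge K$, if $F$ is empty, or if $L$ iterations have been made. Otherwise compute (3).
3. *Leverage step.* If some $i\in F$ has $\|\Phi_i\|_F>1$, take the first such $i$. Add it to $Z$ if the iteration is marked and to $T$ if it is not. Return to Step 2.
4. *Greedy step.* If the iteration is not marked, add to $T$ the first $i\in F$ that maximizes $\|c_i\|$. Return to Step 2.
5. *Voting step.* The advice supplies several *tests* $(\gamma,\hat v,\hat\xi)$, each consisting of a scalar and two sparse vectors. Let $\beta$ be the largest absolute entry of $(c_i)_{i\in F}$. For each test and each $i\in F$, compute
$$\hat z_i=\gamma c_i/\beta-E_i\hat v+\Phi_i^T(\Psi\hat v+\hat\xi), \tag{4}$$
omitting the first term if $\beta=0$. Add $i$ to $T$ if $\|\hat z_i\|>1-\epsilon/2$ for a majority of the tests. Return to Step 2.

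When $Z$ is empty, $c_i=A_i^Tr$ and Step 4 is the usual BOMP rule.

## III. Block-Sparsity Pattern Recovery Analysis

Fix $S$ and $\tilde x$ as in (1). Call the state *correct* if $T\subseteq S$ and $Z\cap S=\varnothing$. In a correct state, let $U=S\setminus T$, and let $u$ agree with $\tilde x$ on $U$ and vanish elsewhere. Put

$$g=A^T\tilde w,\qquad z=u+g.$$

Then $z_i=\tilde x_i$ for $i\in U$, while $\|z_i\|\le\omega$ for $i\notin S$. Thus $z$ is the vector that we would like to threshold.

Since $r=(I-P_T)Au+\tilde w$, we have

$$A_i^Tr=z_i+E_iu-B_i^TBu,\qquad A_Z^Tr=g_Z+E_Zu-B_Z^TBu. \tag{5}$$

Moreover, $I-HB_ZB_Z^T=\alpha H$ and $\Phi_i^T\Phi_j=B_i^THB_j$. Substituting (5) into (3) therefore gives

$$\begin{aligned}
c_i&=z_i+E_iu-B_i^THB_Z(g_Z+E_Zu)-\alpha B_i^THBu\\
&=z_i+E_iu-\Phi_i^T(\bar g+\Psi u),\qquad \bar g=\begin{bmatrix}g_Z\\0\end{bmatrix}.
\end{aligned} \tag{6}$$

The difficulty lies in the term $B_i^TBu$ of (5). Past the coherence threshold, $A_T$ can be nearly singular. A block can then lie almost in the range of $A_T$ although it is weakly correlated with every accepted block.

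The leverage step deals with such blocks. Accepting one costs no advice, and we will show that only $O(\Delta\log N)$ of them are rejected during the whole run. When none is left, the last term of (6) is a product of two factors whose blocks have small Frobenius norm, and each factor can be approximated by sampling. Summed over all magnitudes present in $\tilde x$, the number of samples is again $O(\Delta\log N)$ per test for fixed $\theta$. This leads to our main result.

**Theorem 1.** *For every dictionary with unit-norm columns, every $y$, every $K$ and every $\theta\in[0,1)$, there is a $\theta$-complete list of size*

$$2^{O(\epsilon^{-2}\Delta\log^3N)}. \tag{7}$$

*For rational data, such a list can be computed deterministically in time $2^{O(\epsilon^{-2}\Delta\log^3N)}\mathrm{poly}$. The implied constants are absolute.*

*Proof:* See Appendix A.

For orthonormal blocks and constant $\kappa$, the bound (7) can be exponential in $d$. The next theorem removes this dependence up to $\kappa=1$, which is about twice the threshold in [4]–[6].

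**Theorem 2.** *Suppose that the blocks are orthonormal and $\kappa\le1$. For rational data and every block length, a $\theta$-complete list can be computed deterministically in time $2^{O(\epsilon^{-3}\log^3N)}\mathrm{poly}$.*

*Proof:* See Appendix B.

Randomized ETH states that, for some $\delta>0$, no bounded-error randomized algorithm decides 3-SAT on $n_0$ variables in time $O(2^{\delta n_0})$.

**Theorem 3.** *Assume randomized ETH. Fix $\kappa_0>1$ and rational $a,b\ge0$ with $a+b>0$, and put $\lambda=\min\{a+2b,1\}$. Consider rational instances with orthonormal blocks such that*

$$d=\lceil K^a\rceil,\qquad \kappa\le\kappa_0K^b, \tag{8}$$

*and such that $Ax=y$ has exactly one solution with at most $K$ nonzero blocks. No bounded-error randomized algorithm finds the support of this solution in time $2^{o(K^\lambda/\log K)}\mathrm{poly}$.*

*This remains true when $L\le2K$, $m=K^{O(1)}$, and the nonzero block norms of the solution are within a factor $K^{O(1)}$ of one another.*

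*Proof:* See Appendix C.

A complete list solves the problem in Theorem 3, since each member can be checked by least squares. Exhaustive search solves it in time $(L+1)^K\mathrm{poly}$. Hence, under randomized ETH and for polynomially bounded dimensions, the optimal running time on the class (8) is

$$2^{K^{\lambda+o(1)}}\,\mathrm{poly}.$$

At the largest permitted $\kappa$, the quantity $K^\lambda$ is of order $\min\{d\kappa^2,K\}$.

## IV. Discussions

We first compare with conventional sparsity. For $d=1$ we have $\mu_{\rm F}=\mu$, so the exponent in Theorem 1 is $\tilde O(1+K^2\mu^2)$. It improves on exhaustive search until $K$ is within logarithmic factors of $1/\mu^2$. Theorem 3 with $a=0$ shows that, under its hypothesis, the square cannot be replaced by a smaller power.

Taking $y=0$ lists the support of every null vector with at most $K$ nonzero entries. A dictionary therefore has at most $2^{O((1+K^2\mu^2)\log^3N)}$ minimal dependent sets of size at most $K$. Whether its spark exceeds $K$ can be decided within the same bound, times $\mathrm{poly}$.

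Fang and Li [6] asked whether block structure still permits a higher sparsity level when noise is present. Beyond their threshold, the answer depends on $\kappa$. Since $\mu_{\rm F}\le d\mu$, the bound of Theorem 1 is never worse than the one obtained by treating the signal as $Kd$-sparse. For $\kappa\le1$, Theorem 2 removes $d$ from the exponent, apart from logarithms. This gain ends abruptly. With $d=\lceil K^a\rceil$ and $0<a\le1$, recovery is quasi-polynomial at $\kappa=1$. For any fixed bound $\kappa_0>1$, it takes time $2^{d^{1+o(1)}}$ under randomized ETH.

It is observed in [6] that the BOMP condition forces $\omega/x_{\rm b,min}<1$. Our lists reach every fixed ratio below one. The value one is impossible: if $A=I$ and $y$ is the all-ones vector, all $\binom LK$ sets of $K$ blocks satisfy $\omega\le x_{\rm b,min}$.

The exponent $K^2/m$ also appears in the work of Ding *et al.* [11]. They study certification of the restricted isometry property for Gaussian matrices, with lower bounds for low-degree algorithms. Theorem 1 concerns recovery on arbitrary dictionaries, which may have no such property.

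Several of our tools come from other settings:

- Lemma 2 combines Maurey's empirical method [12] with length-squared sampling [13].
- The determinant potential in Lemma 1 is familiar from online leverage scores [14].
- Kelner *et al.* [15] use iterative peeling to handle a few outlying eigenvalues in sparse regression with Gaussian designs. The leverage step is related in spirit.
- Lemma 3 is the matrix multiplicative weights argument used for learning quantum states [16].
- The bound (13) is a block form of a known estimate for projected dictionaries [17].
- Appendix C starts from the classical hardness of satisfying many linear equations [18].

Our bounds differ by logarithmic factors in the exponent. The supports in the hard instances are badly conditioned, and we do not determine the complexity for well-conditioned supports.

## V. An Example

The list size in Theorem 1 is nearly optimal without any complexity hypothesis, already for a standard dictionary. Let $m$ be a power of four, and let $W_m$ be the normalized Sylvester–Hadamard matrix. Take $A=[I\ \ W_m]$ and $d=1$, so that $\mu=m^{-1/2}$. Let $K$ be a power of two with $\sqrt m\le K\le m$, and put $h=K^2/m$. We show that some $y$ has at least $2^{h}=2^{K^2\mu^2}$ exact representations with distinct supports of size $K$.

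By the Cauchy–Binet formula, the squares of the $h\times h$ minors of $[I\ \ W_h]$ sum to $2^h$. Each square is at most one, so this matrix contains at least $2^h$ bases. For a generic $y_0\in\mathbb R^h$, each basis gives a representation $y_0=x_1+W_hx_2$ with exactly $h$ nonzero coefficients.

The vector $(1,0,0,1)^T$ is fixed by $W_4$. A tensor power $e$ of this vector is therefore fixed by $W_{m/h}$ and has $m/K$ nonzero entries. Hence

$$y_0\otimes e=x_1\otimes e+W_m(x_2\otimes e)$$

is a representation with $hm/K=K$ nonzero coefficients. Different bases give different supports, which proves the claim.

## VI. Conclusion

We studied block-sparsity pattern recovery beyond the coherence threshold. For orthonormal blocks and any fixed noise ratio below one, a list containing all patterns can be found in time $2^{\tilde O(1+d\kappa^2)}$, and in quasi-polynomial time when $\kappa\le1$. For the polynomial scalings (8), the exponent $\min\{d\kappa^2,K\}$ is optimal up to logarithmic factors under randomized ETH.

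## Appendix A: Proof of Theorem 1

We may assume $\Delta\le K$ and $\epsilon^{-2}\le K$. Otherwise the list of all sets of at most $K$ blocks satisfies (7).

Fix $S$, $\tilde x$ and $\tau_0$ as in Definition 1. We construct advice that keeps the state correct until (2) holds. An iteration is marked exactly when its unmarked action would put an index outside $S$ into $T$. Every iteration will remove at least one index from $F$, so (2) is reached within $L$ iterations.

### 1) The number of rejected blocks

**Lemma 1.** *As long as the state is correct, $|Z|\le42\Delta\ln N$.*

*Proof:* Write $\ell_i(T,Z)=\|\Phi_i\|_F^2=\operatorname{tr}(B_i^THB_i)$. For $f\in\mathbb R^d$,

$$f^TB_i^THB_if=\max_{s\in\operatorname{range}(A_T)}\left\{2s^TA_if-\alpha\|s\|^2-\|A_Z^Ts\|^2\right\}.$$

Indeed, the left side is the unconstrained maximum of the same expression with $B$ in place of $A$, and replacing $s$ by $P_Ts$ cannot decrease that expression. Thus $\ell_i(T,Z)$ is nondecreasing in $T$. Whenever $i$ is rejected, we therefore have $\ell_i(S,Z)>1$.

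Define

$$\Gamma(Z)=\det(I+\alpha^{-1}P_SA_ZA_Z^TP_S)=\det(I+\alpha^{-1}A_Z^TP_SA_Z).$$

For positive semidefinite $X$ we have $\det(I+X)\ge1+\operatorname{tr}X$. The matrix determinant lemma then gives

$$\Gamma(Z\cup\{i\})\ge\Gamma(Z)\,(1+\ell_i(S,Z)).$$

Hence $\Gamma(Z)\ge2^{|Z|}$.

For an upper bound, note that $Z\cap S=\varnothing$ implies

$$A_Z^TP_SA_Z=E_{ZS}(I+E_{SS})^\dagger E_{SZ}.$$

Since $\|E_{SS}\|_F^2\le\Delta$, at most $4\Delta$ eigenvalues of $I+E_{SS}$ are below $1/2$. Splitting the pseudo-inverse at $1/2$ gives $A_Z^TP_SA_Z=X_1+X_2$, where both terms are positive semidefinite and

$$\operatorname{rank}X_1\le4\Delta,\qquad \|X_1\|\le\|A_Z\|^2\le n,\qquad \operatorname{tr}X_2\le2|Z|K\mu_{\rm F}^2\le\frac{\alpha|Z|}2.$$

For positive semidefinite $X$ and $Y$, we have $\ln\det(I+X+Y)\le\ln\det(I+X)+\operatorname{tr}Y$. Therefore

$$|Z|\ln2\le4\Delta\ln(1+n/\alpha)+|Z|/2\le8\Delta\ln N+|Z|/2,$$

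and the lemma follows. ∎

At a greedy or voting step, every $j\in F$ consequently satisfies

$$\|\Phi_j\|_F\le1,\qquad \|\Psi_j\|_F\le\sqrt{|Z|}\,\mu_{\rm F}+\alpha\le\psi:=\left(\sqrt{42\ln N}+16\right)\frac{\Delta}{K}. \tag{9}$$

This applies to every $j\in U$, because $U\subseteq F$.

### 2) Sampling

**Lemma 2.** *Let $v$ be a vector divided into blocks, and let $t\ge1$ be an integer. There is a random vector $\hat v$, with at most $t$ nonzero entries and support inside that of $v$, such that $\mathbb E\hat v=v$, $\mathbb E\|\hat v\|_1\le\|v\|_1$, and*

$$\mathbb E\|X(\hat v-v)\|^2\le\frac{\|v\|_{2,1}^2}{t}\max_{j:\,v_j\ne0}\|X_j\|_F^2$$

*for every matrix $X$ with conforming column blocks $X_j$. For $v=0$, the right side is read as zero.*

*Proof:* Assume $v\ne0$, and write $v(k)$ for a scalar entry. Choose a nonzero entry $k$, lying in block $j$, with probability $p_k=v(k)^2/(\|v_j\|\,\|v\|_{2,1})$. The vector $v(k)e_k/p_k$ has mean $v$ and expected $\ell_1$-norm $\|v\|_1$. The second moment of its image under $X$ is

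$$\sum_k\frac{v(k)^2}{p_k}\|Xe_k\|^2\le\|v\|_{2,1}\sum_j\|v_j\|\,\|X_j\|_F^2 .$$

Take $\hat v$ to be the average of $t$ independent copies. ∎

### 3) One voting step

Consider a voting step reached before (2) holds. Put

$$\sigma=\max_{j\in U}\|\tilde x_j\|,\quad \tau=\max\{\tau_0,\sigma/2\},\quad v=u/\tau,\quad M=\|v\|_{2,1},\quad \zeta=\|g_Z\|/\tau. \tag{10}$$

Then $\tau\le\sigma\le2\tau$, and $\|z_i\|\le\theta\tau$ for all $i\notin S$.

The greedy choice is wrong at this step, so $\|c_i-z_i\|\ge\epsilon\tau/2$ for some $i\in F$. By (6) and (9), this implies $\mu_{\rm F}M+\zeta+\psi M\ge\epsilon/2$. Hence

$$q:=\frac{\mu_{\rm F}^2M^2+\zeta^2}{\epsilon^2}+\frac{\psi M}{\epsilon}\ge\frac1{36}.$$

Set $t=\lceil320q\rceil$, so that $t=O(q)$.

We form a random test as follows. Take $\gamma=\beta/\tau$, and draw $\hat v$ from $v$ by Lemma 2. Put

$$\xi=\bar g/\tau+\Psi(v-\hat v).$$

Draw $\hat\xi$ from $\xi$ by Lemma 2, treating $\xi$ as a single block. Equations (4) and (6) give

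$$\hat z_i-z_i/\tau=E_i(v-\hat v)+\Phi_i^T(\hat\xi-\xi).$$

The second term has mean zero given $\hat v$, and $\mathbb E\|\xi\|^2\le\zeta^2+\psi^2M^2/t$. Thus, for every $i\in F$,

$$\mathbb E\|\hat z_i-z_i/\tau\|^2\le\frac{\mu_{\rm F}^2M^2+\zeta^2}{t}+\frac{\psi^2M^2}{t^2}\le\frac{\epsilon^2}{160}. \tag{11}$$

For each $i$, the error is therefore below $\epsilon/4$ with probability at least $0.9$.

We next give the test a short description. We have $M\le2K$ and $\zeta\le\sqrt L$, as well as

$$\gamma\le2+\mu_{\rm F}M+\zeta+\psi M,\qquad \mathbb E\|\hat v\|_1\le\sqrt d\,M,\qquad \mathbb E\|\hat\xi\|_1\le\sqrt N(\zeta+\psi M).$$

All these bounds are $N^{O(1)}$. Replace the test by zero if either $\ell_1$-norm exceeds twenty times its bound, which happens with probability at most $0.1$.

Then round $\gamma$ and the nonzero entries to multiples of $N^{-C}$. By (9) and $\epsilon^{-2}\le K$, a sufficiently large absolute constant $C$ changes each $\hat z_i$ by less than $\epsilon/4$. The resulting test takes $O(t\log N)$ bits. For each $i\in F$, it satisfies $\|\hat z_i-z_i/\tau\|<\epsilon/2$ with probability at least $0.8$.

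By Hoeffding's inequality and a union bound, there are $O(\log N)$ tests such that, for every $i\in F$, a majority have this accuracy. With these tests, Step 5 accepts no index outside $S$, and it accepts every $i\in U$ with $\|\tilde x_i\|\ge\tau$. At least one such $i$ exists. The step uses $O(q\log^2N)$ bits of advice.

### 4) The total length of the advice

After a voting step, all blocks left in $U$ have norm below $\tau$. If (2) does not yet hold, then $\tau>\tau_0$, so $\tau=\sigma/2$. Thus $\sigma$ decreases by at least a factor of two between voting steps.

A block $j$ contributes at most $2\|\tilde x_j\|/\sigma$ to $M$, and only at steps where $\sigma\ge\|\tilde x_j\|$. Likewise, $\zeta\le2\sqrt{|Z|}\,\tau_0/\sigma$ and $\sigma\ge\tau_0$. Summing geometric series over the voting steps gives

$$\sum M\le4K,\qquad \sum\zeta^2=O(\Delta\log N). \tag{12}$$

It follows that

$$\sum q\le\frac{16K^2\mu_{\rm F}^2+O(\Delta\log N)}{\epsilon^2}+\frac{4K\psi}{\epsilon}=O(\epsilon^{-2}\Delta\log N).$$

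Marking an iteration costs $O(\log N)$ bits, and Lemma 1 bounds the number of marked leverage steps. The whole advice therefore has length $O(\epsilon^{-2}\Delta\log^3N)$.

Run the algorithm on every string up to this length, discard malformed strings, and collect all recorded sets. This gives a $\theta$-complete list of size (7). For rational data, each iteration recomputes (3) from $A$, $y$, $T$ and $Z$ by rational linear algebra and compares squared norms. Each run therefore takes polynomial time. ∎

## Appendix B: Proof of Theorem 2

Here we estimate only the norms $\|z_i\|$, which takes less advice than estimating the vectors. We use the following known lemma.

**Lemma 3.** *Let $R_1,\dots,R_L$ be symmetric $p\times p$ matrices of norm at most one. Let $e$ be a unit vector and let $0<\eta\le1$. There is a sum $X$ of at most $4\eta^{-2}\ln p$ terms of the form $\pm(\eta/2)R_i$ such that $\varrho=\exp(X)/\operatorname{tr}\exp(X)$ satisfies $|\operatorname{tr}(R_i\varrho)-e^TR_ie|\le\eta$ for all $i$.*

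*Proof:* The function $\phi(X)=\ln\operatorname{tr}\exp(X)-e^TXe$ is nonnegative, and $\phi(0)=\ln p$. If $X$ fails, some $R=\pm R_i$ has $e^TRe-\operatorname{tr}(R\varrho)>\eta$. Put $s=\eta/2$. The Golden–Thompson inequality and the bound $\exp(sR)\preceq(1+s^2)I+sR$ give

$$\phi(X+sR)\le\phi(X)+s\operatorname{tr}(R\varrho)+s^2-s\,e^TRe<\phi(X)-\eta^2/4.$$

Starting from $X=0$, this can happen at most $4\eta^{-2}\ln p$ times. ∎

As before, we may assume $\epsilon^{-1}\le K$. We omit the leverage step, so that $Z=\varnothing$, and we modify the voting step as described below. We keep the marking rule and the notation (10).

Put $k=K-|T|$, so that $k\ge|U|$. By (5), for $i\in F$,

$$c_i=z_i+\sum_{j\in F}E'_{ij}u_j,\qquad E'_{ij}=E_{ij}-E_{iT}(I+E_{TT})^{-1}E_{Tj}.$$

Every block of $E$ has norm at most $1/K$, and its diagonal blocks vanish. For nonempty $T$, the smallest eigenvalue of $I+E_{TT}$ is therefore at least $1-(|T|-1)/K=(k+1)/K$. Hence

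$$\|E'_{ij}\|\le\frac1K+\frac{|T|}{K(k+1)}=\frac{K+1}{K(k+1)}\le\frac1k. \tag{13}$$

In particular, a wrong greedy choice implies $M/k\ge\epsilon/2$. Also $M\le2k$, so $\|c_i\|\le4\tau$ for all $i\in F$.

At a marked step, let $\beta$ now be the least integer power of two that is at least $\max_{i\in F}\|c_i\|$. Define

$$Y_{i0}=c_i/\beta,\qquad s_0=\beta/\tau,\qquad Y_{ij}=-kE'_{ij},\qquad s_j=v_j/k\quad(j\in F).$$

If all $c_i$ vanish, take $Y_{i0}=0$ and $s_0=0$. The algorithm knows the matrices $Y_{ij}$, and

$$z_i/\tau=\sum_{j\in F\cup\{0\}}Y_{ij}s_j,\qquad \|Y_{ij}\|\le1,\qquad \sum_j\|s_j\|\le10.$$

Let $R_i$ be block-diagonal, with one scalar zero block and, for each ordered pair $(j,l)$, the block

$$\begin{bmatrix}0&Y_{ij}^TY_{il}\\ Y_{il}^TY_{ij}&0\end{bmatrix}.$$

Define a vector $e$ whose $(j,l)$ part is

$$\sqrt{\frac{\|s_j\|\,\|s_l\|}{200}}\begin{bmatrix}s_j/\|s_j\|\\ s_l/\|s_l\|\end{bmatrix},$$

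or zero if $s_j$ or $s_l$ vanishes. These parts have total squared norm at most one. Choose the remaining scalar coordinate so that $\|e\|=1$. The matrices $R_i$ have size $N^{O(1)}$ and norm at most one, and

$$100\,e^TR_ie=\|z_i\|^2/\tau^2.$$

The advice lists the terms of the matrix $X$ from Lemma 3 with $\eta=\epsilon/400$. This takes $O(\epsilon^{-2}\log^2N)$ bits. The algorithm evaluates $100\operatorname{tr}(R_i\varrho)$ with error below $\epsilon/4$. A Taylor expansion does this in polynomial time, since $\|X\|=O(\epsilon^{-1}\log N)$.

The algorithm accepts $i$ if the result exceeds $1-\epsilon/2$. Since $\theta^2\le1-\epsilon$, it accepts no index outside $S$. It accepts every $i\in U$ with $\|\tilde x_i\|\ge\tau$.

It remains to count the marked steps. Order $S$ by time of acceptance, with blocks that are never accepted placed last. Let $k_j$ be the position of $j$ counted from the end. Whenever $j\in U$, we have $k\ge|U|\ge k_j$. The geometric sum used for (12) gives

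$$\sum\frac Mk\le\sum_{j\in S}\frac4{k_j}\le4(1+\ln K).$$

There are thus at most $8(1+\ln K)/\epsilon$ marked steps, and the advice has length $O(\epsilon^{-3}\log^3N)$. Enumerating all advice strings completes the proof. ∎

## Appendix C: Proof of Theorem 3

We use two published results.

- *Isolation* [19]. If satisfiability of 3-CNF formulas with at most one satisfying assignment can be decided in randomized time $O(2^{\delta n_0})$ for every $\delta>0$, then so can 3-SAT.
- *Sparsification* [20]. For every $\delta>0$, a 3-CNF formula on $n_0$ variables can be written, in time $2^{\delta n_0}n_0^{O(1)}$, as a disjunction of at most $2^{\delta n_0}$ 3-CNF formulas on the same variables, each with $O_\delta(n_0)$ clauses.

It is therefore enough to show that the supposed algorithm would solve, in time $2^{o(n_0)}$, formulas with $n_0$ variables, $O(n_0)$ clauses and at most one satisfying assignment. We take $n_0$ large.

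### 1) Parameters

Let $K\ge2$ be the least integer with $K^\lambda\ge12n_0\ln K$. Then $K^\lambda/\log K=\Theta(n_0)$ and $n_0=o(K)$.

Put $d=\lceil K^a\rceil$ and $d_0=\min\{d,n_0\}$. Let $h\ge1$ be the least power of two with $hd_0\ge n_0$, and put $D=hd_0<2n_0$. Add variables fixed by unit clauses until there are $D$ variables, and let $J=O(n_0)$ be the resulting number of clauses.

Put $L=K+3D+J$, and let $p$ be the largest multiple of $h$ not exceeding $K-3D-2J$. Then $p=(1-o(1))K$, $h=o(K)$ and $L\le2K$.

We first construct $L$ blocks of length $d_0$. Each block $x_l(u)$ is an affine function of $u\in\mathbb R^D$.

### 2) Equation blocks

For each variable, take three copies of the equation $u_k=0$ and three copies of $u_k=1$. For each clause, let $s(u)$ be the sum of its literals, written as $u_k$ or $1-u_k$, and take the equations $s(u)=1$, $s(u)=2$ and $s(u)=3$. Add copies of the equation $1=0$ until there are $L-p$ equations.

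Each equation gives a block whose first entry is $\eta=L^{-2}$ times the difference of its two sides. Its other entries are zero.

If exactly $j$ coordinates of $u$ lie outside $\{0,1\}$, at most $3(D-j)+J$ of these blocks vanish. For $j=0$, equality holds exactly when $u$ satisfies the formula.

### 3) Padding blocks

Stack $p/h$ copies of an $h\times h$ Hadamard matrix with entries $\pm1$, multiplying the columns of each copy by independent random signs. Its rows $v_1^T,\dots,v_p^T$ satisfy $\sum_lv_lv_l^T=pI$. We claim that, with probability $1-o(1)$,

$$\max_{i\ne l}|v_i^Tv_l|\le K^b. \tag{14}$$

This is clear if $h=1$. If $h>1$, then $d_0=d$ and $h<2n_0/d\le K^{2b}/(6\ln K)$. Rows of the same copy are orthogonal. For rows of different copies, Hoeffding's inequality bounds the probability of $|v_i^Tv_l|>\sqrt{6h\ln K}$ by $2K^{-3}$. A union bound proves (14).

Choose $f_1,\dots,f_p$ independently and uniformly from $\{1,\dots,L^6\}$, and define

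$$x_l(u)=(v_l^T\otimes I_{d_0})u-f_le_1,\qquad 1\le l\le p.$$

We claim that, with probability $1-o(1)$, every $u$ with exactly $j$ non-Boolean coordinates makes at most $2j$ padding blocks vanish.

Fix these $j$ coordinates and a set of $2j+1$ padding blocks. If the blocks vanish, their first entries give equations $f_l=w_l^Tu$ with $w_l\in\{0,\pm1\}^D$. Restrict the $w_l$ to the $j$ chosen coordinates, and choose among them a basis of their span of maximum volume. By Cramer's rule, each of the other restrictions is a combination of this basis with coefficients in $[-1,1]$. There are at least $j+1$ such other rows.

The Boolean coordinates contribute at most $D$ in absolute value to each $w_l^Tu$. Hence each nonbasis value $f_l$ lies within $(j+1)D\le L^2$ of a number determined by the basis values. This event has probability at most $(3L^{-4})^{j+1}$. There are at most $L^{3j+1}$ choices of coordinates and blocks, and

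$$\sum_{j\ge0}L^{3j+1}(3L^{-4})^{j+1}=o(1),$$

which proves the claim.

In total, at most $3D+J-j$ blocks of $x(u)$ vanish. Since $L-K=3D+J$, the vector $x(u)$ has at most $K$ nonzero blocks exactly when $u$ is a satisfying assignment. In that case its nonzero block norms lie between $L^{-2}$ and $2L^6$.

### 4) The dictionary

Write $x(u)=x(0)+Vu$. The matrix $V$ has full column rank. Let $\Pi$ be the orthogonal projection onto its range, and put $Q=I-\Pi$. For a symmetric block-diagonal matrix $\Lambda$, let $\mathcal D(\Lambda)$ be the block-diagonal part of $Q\Lambda Q$. We solve $\mathcal D(\Lambda)=I$ and take $G=Q\Lambda Q$ as the Gram matrix.

First replace $\eta$ by zero. Then $V^TV=pI$. Between padding blocks we have $\Pi_{il}=(v_i^Tv_l/p)I$, and all other blocks of $\Pi$ vanish. Expanding $Q\Lambda Q$ gives

$$\|\mathcal D(\Lambda)-\Lambda\|\le3\max_l\|\Pi_{ll}\|\,\|\Lambda\|=\frac{3h}p\|\Lambda\|\le\frac12\|\Lambda\|.$$

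Thus $\mathcal D$ has an inverse of norm at most two. The solution $\Lambda$ equals $\frac p{p-h}I$ on the padding blocks and $I$ on the others. By (14), the off-diagonal blocks of $G$ have norm at most $K^b/(p-h)$.

Restoring $\eta=L^{-2}$ changes $V/\sqrt p$ by $O(\eta)$ in norm. It therefore changes $\Pi$, $\mathcal D$, $\Lambda$ and $G$ by $O(\eta)$. In particular, $\Lambda$ remains positive definite. Hence $G$ is positive semidefinite, has identity diagonal blocks, and has null space equal to the range of $V$. Moreover,

$$K\max_{i\ne l}\|G_{il}\|\le\frac{K^{1+b}}{p-h}+O(K\eta)=(1+o(1))K^b\le\kappa_0K^b .$$

The matrix $G$ is rational and computable in polynomial time. Symmetric Gaussian elimination writes it as $\sum_k\delta_kg_kg_k^T$ with rational $g_k$ and positive rational $\delta_k$. A positive rational $s/t=st/t^2$ is a sum of $O(\log(2st))$ rational squares, by the binary expansion of $st$. This gives a rational matrix $A$ of polynomial size with $A^TA=G$.

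Put $y=Ax(0)$. The solutions of $Ax=y$ are exactly the vectors $x(u)$. Finally, extend each block to length $d$ by adding unit columns on new rows, where $y$ is zero. This changes neither $\kappa$ nor the supports of the solutions.

If the formula is satisfiable, then with probability $1-o(1)$ the instance meets all conditions of Theorem 3. The supposed algorithm returns the support in time $2^{o(K^\lambda/\log K)}K^{O(1)}=2^{o(n_0)}$, and linear algebra then yields the assignment $u$. We stop the algorithm at this time bound and accept only after checking the assignment, so an unsatisfiable formula is never accepted. This contradicts randomized ETH. ∎
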